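\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rave}{R_{\mathrm{ave}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\curl}{\mathop{\mathrm{curl}}}
\newcommand{\re}{\mathop{\mathrm{Re}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{On the optimal sharing of activity in noisy randomized consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider noisy consensus in which $N$ agents activate independently and a link works only when both of its ends are active. We ask how an average activation probability $b$ should be shared among the agents to minimize the steady-state mean square error. On the square torus, for fixed $b$ and $N\to\infty$, the optimal error is $(2-b)/b$ times that of the fully active network, whereas equal sharing gives $1/b^2$. Moreover, every asymptotically optimal choice keeps almost every agent either almost always on or almost always off. On every connected graph of bounded degree, for $b\le N^{-1/3}$, we determine the optimal error up to constant factors by a formula that involves only the volumes of balls. In this regime, on graphs with volume growth of dimension $D$, the optimum is $O(b^{-2})$ uniformly in $N$ exactly when $D>3/2$.
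\end{abstract}

\section{Introduction}

Additive noise keeps a consensus algorithm away from agreement, by an amount that is governed by the effective resistance of the network \cite{xiao,bamieh,fractal}. Vizuete, Frasca and Panteley \cite{vfp} extended this principle to Randomly Induced Discretized Laplacians (RIDL). In this model, which comes from Open Multi-Agent Systems, each agent is active with the same probability and the active agents average over the subgraph that they induce. For a fixed activation probability, they proved that the noise index has the order of the maximum degree times the average effective resistance.

When being active has a cost, as it does for a battery-powered sensor, a question arises: \emph{should all agents be equally active?} For the analogous choice of link weights the problem is convex, so a symmetric graph has a symmetric optimum \cite{xiao,ghosh}. In a RIDL, however, a link works with probability $p_ip_j$ while the cost is $\sum_ip_i$, and convexity is lost. This difficulty has been met in decentralized learning, where the objective is the convergence rate and the probabilities are set by heuristics based on centrality \cite{bass} or entropy \cite{nagar}. We are not aware of earlier results on the best achievable noise index.

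We give two answers. Let $b$ be the average activation probability. The first answer concerns arbitrary connected graphs. We define a quantity $\Phi$ from the volumes of balls and prove that no allocation does better than order $\Phi^3/b^2$. For bounded degrees and $b\le 60\,\Phi N^{-1/3}$, an explicit allocation attains this order. Thus, at low activity, optimization replaces effective resistance by volume growth. The gain over equal sharing can be a power of $N$.

The second answer concerns the two-dimensional torus, where all agents are equivalent and any centrality score ranks them equally. For each fixed $b$ we find the optimal index with its exact leading constant as $N\to\infty$. Equal sharing is suboptimal for every $b<1$, by the factor $1/(b(2-b))$, and near-optimality forces the agents to split into an active class and a dormant class.

The proofs borrow ideas from two other fields. Networks with concave costs are known to form hierarchies \cite{bohn}, and our critical dimension $3/2$ is the threshold $1/(1-\alpha)$ of branched transport \cite{xia,devillanova} at exponent $\alpha=1/3$. That theory treats a single flow, whereas for the all-pairs objective that appears here the optimum can retain loops \cite{tovar}. Our lower bound allows loops and needs no regularity of the metric. The number $b/(2-b)$ is the Hashin--Shtrikman bound for a planar conductor with voids \cite{hs}, which has been compared with power laws such as $b^2$ in topology optimization \cite{bendsoe}. We adapt its variational proof and the laminates that attain it \cite{milton}. The continuum theorem itself does not apply: we allow arbitrary allocations with no separation of scales, and on a lattice mixtures of bonds can exceed the continuum bound \cite{braides}.

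Section II relates the noise index to a resistor network. Sections III and IV treat general graphs and the torus. Section V contains examples, and Section VI states what remains open.

\section{Noise under unequal activation}

Let $\bar G$ be a connected undirected graph on a set $V$ of $N\ge2$ nodes, with Laplacian $\bar L$ and maximum degree $d_{\max}$. A \emph{profile} is a vector $p\in(0,1]^V$. Let $L(t)$ be the $N\times N$ Laplacian of the edges whose two ends are active at time $t$, and consider
$$
x(t+1)=P(t)x(t)+\zeta(t),\qquad P(t)=I_N-\epsilon L(t).
$$

\begin{assumption}
Agent $i$ is active with probability $p_i$, independently over agents and times. The noise variables $\zeta_i(t)$ are uncorrelated, have zero mean and variance $\sigma^2>0$, and the noise process is independent of the activations. The initial state is deterministic, and $\epsilon=k/d_{\max}$ for a fixed $k\in(0,1)$.
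\end{assumption}

This assumption holds throughout. We write $\av{f}=N^{-1}\sum_if_i$ and $\Omega=I_N-N^{-1}\one\one^T$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The noise index of \cite{vfp} and its optimal value under a budget $b\in(0,1]$ are
$$
J(p)=\frac1N\lim_{t\to\infty}\E\Vert\Omega x(t)\Vert^2,
\qquad J^*(b)=\inf\{J(p):\av p\le b\}.
$$

The matrix $L_p=\E[L(t)]$ is the Laplacian of $\bar G$ with conductances $p_ip_j$. We denote its pseudoinverse by $L_p^+$ and its effective resistances by $R_p(i,j)$, and we set
$$
R(p)=\frac1N\tr L_p^+=\frac1{2N^2}\sum_{i,j}R_p(i,j),
\qquad R^*(b)=\inf\{R(p):\av p\le b\}.
$$
The usual average effective resistance is $\Rave=R(\one)$, and equal sharing gives $R(b\one)=\Rave/b^2$. We use the standard facts on electrical networks found in \cite[Ch.~2]{lyons}.

\begin{prop}[Noise index and resistance]\label{prop:red}
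For every profile $p$, with $\eta=\min_ip_i$,
\begin{gather}
\frac{\sigma^2}{2\epsilon}R(p)\le J(p)\le\frac{\sigma^2}{2\epsilon(1-k)}R(p),\label{eq:mult}\\
J(p)\le\frac{\sigma^2}{2\epsilon}R(p)+\frac{\sigma^2}{4(1-k)\eta^4}.\label{eq:add}
\end{gather}
\end{prop}

\begin{proof}
We omit the time index. On the space of symmetric matrices $X$ with $X\one=0$, the operator $\mathcal KX=\E[PXP]$ is self-adjoint for the trace inner product. The matrix $\Sigma(t)=\E[\Omega x(t)x^T(t)\Omega]$ satisfies $\Sigma(t+1)=\mathcal K\Sigma(t)+\sigma^2\Omega$.

Since $0\preceq\epsilon L\preceq2kI_N$, we have $P^2\preceq I_N-2\epsilon(1-k)L$. By Cauchy--Schwarz, $|\tr(XPXP)|\le\tr(XP^2X)$, so
$$
|\tr(X\,\mathcal KX)|\le\tr X^2-2\epsilon(1-k)\tr(XL_pX).
$$
Hence $\Vert\mathcal K\Vert<1$ and $J(p)=\sigma^2N^{-1}\tr(\Omega\,\mathcal A^{-1}\Omega)$, where $\mathcal A=\mathrm{id}-\mathcal K$. For every $Z$ in the same space,
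\begin{equation}\label{eq:var}
0\le\tr(Z\,\mathcal A^{-1}Z)=\max_X\{2\tr(ZX)-\tr(X\,\mathcal AX)\}
\le\frac{\tr(ZL_p^+Z)}{2\epsilon(1-k)}.
\end{equation}
Taking $Z=\Omega$ gives the upper bound in \eqref{eq:mult}.

Now take $X_0=L_p^+/(2\epsilon)$ and $Z=\frac\epsilon2\E[LL_p^+L]\succeq0$. Then $\mathcal AX_0=\Omega-Z$, which yields
$$
\tr(\Omega\,\mathcal A^{-1}\Omega)=\tr X_0+\tr(ZX_0)+\tr(Z\,\mathcal A^{-1}Z).
$$
The last two terms are nonnegative, and the lower bound in \eqref{eq:mult} follows.

From $L\preceq\bar L\preceq\eta^{-2}L_p$ we get $LL_p^+L\preceq\eta^{-2}L$. Therefore $Z\preceq\frac{\epsilon}{2\eta^2}L_p$, and in turn $ZL_p^+Z\preceq\frac{\epsilon}{2\eta^2}Z$. Using \eqref{eq:var} and $\epsilon\,\tr L_p\le kN$, the last two terms are at most $N/(4\eta^2)$ and $kN/(8(1-k)\eta^4)$. Their sum is at most $N/(4(1-k)\eta^4)$, which proves \eqref{eq:add}.
\end{proof}

\begin{remark}[Equal sharing]
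The bounds \eqref{eq:mult} can also be derived from \cite[Thm.~2]{vfp}. For $p=b\one$ they remove a factor $1/b$ from the upper bound in \cite[Prop.~2]{vfp}. The additive estimate \eqref{eq:add} is what gives exact constants in Section IV.
\end{remark}

\section{Arbitrary graphs at low activity}

Let $d(\cdot,\cdot)$ be the distance in $\bar G$, let $B(s,r)=\{u:d(s,u)\le r\}$, and let $v(s,r)=|B(s,r)|$. With $r$ ranging over the nonnegative integers, define
$$
\Phi=\frac1N\sum_{s\in V}\ \sum_{r:\,v(s,r)\le N/2}v(s,r)^{-2/3}.
$$
The terms with $r=0$ show that $\Phi\ge1$.

\begin{theorem}[Volume formula]\label{thm:volume}
For every connected graph and every $b\in(0,1]$,
$$
J^*(b)\ge\frac{c\,\sigma^2}{k}\,\frac{\Phi^3}{b^2}.
$$
If also $b\le60\,\Phi N^{-1/3}$, then a profile with $\av p\le b$ and
$$
J(p)\le\frac{C\sigma^2d_{\max}}{k(1-k)}\,\frac{\Phi^3}{b^2}
$$
can be constructed in polynomial time.
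\end{theorem}

\begin{proof}
By \eqref{eq:mult}, it suffices to prove $R^*(b)\ge c\,\Phi^3/(d_{\max}b^2)$ and to construct a profile with $R(p)\le C\Phi^3/b^2$.

\emph{Lower bound.} Let $p$ be any positive vector, not necessarily bounded by one. Set
$$
D_i=p_i\sum_{j\sim i}p_j,\qquad F(s,r)=\sum_{i:\,d(s,i)=r}D_i.
$$
The edges leaving $B(s,r)$ have total conductance at most $F(s,r)$, and these edge sets are disjoint for different $r$. The Nash-Williams inequality gives
$$
R_p(s,u)\ge\sum_{r<d(s,u)}\frac1{F(s,r)}.
$$
Let $\mathcal I=\{(s,r):v(s,2r)\le N/2\}$. For $(s,r)\in\mathcal I$, at least $N/2$ nodes $u$ satisfy $d(s,u)>r$. Summing over $s$ and $u$, we obtain
\begin{equation}\label{eq:nw}
\sum_{(s,r)\in\mathcal I}\frac1{F(s,r)}\le4NR(p).
\end{equation}

For $(s,r)\in\mathcal I$ and $a=v(s,2r)$ we have
\begin{equation}\label{eq:charge}
a^{-2/3}\le\frac1{F(s,r)}+\sum_{i:\,d(s,i)=r}\min\{a^{-2/3},D_ia^{-4/3}\}.
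\end{equation}
Indeed, the first term suffices if $F(s,r)\le a^{2/3}$. Otherwise $\sum_i\min\{1,D_ia^{-2/3}\}\ge1$, and the second term suffices.

We sum \eqref{eq:charge} over $\mathcal I$ and collect the terms of a fixed node $i$. There is at most one for each $s$, namely the one with $r=d(s,i)$. List the nodes $s$ by nondecreasing distance from $i$. Since $B(s,2r)\supseteq B(i,r)$, the $l$-th node of the list has $a\ge l$. The total for node $i$ is thus at most
$$
\int_0^\infty\min\{a^{-2/3},D_ia^{-4/3}\}\,da=6\sqrt{D_i}.
$$
By Cauchy--Schwarz, $\sum_i\sqrt{D_i}\le\sqrt{d_{\max}}\,N\av p$. The even radii account for at least half of $\Phi$, so \eqref{eq:nw} gives
$$
\Phi\le8R(p)+12\sqrt{d_{\max}}\,\av p.
$$
We apply this to $\tau p$, use $R(\tau p)=\tau^{-2}R(p)$, and minimize over $\tau>0$. The result is
\begin{equation}\label{eq:vlow}
\Phi^3\le6^5d_{\max}\av p^2R(p).
\end{equation}

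\emph{Upper bound.} Let $m\ge0$ be the least integer with $8^m\ge N/2$. For $0\le j\le m$, put
$$
\rho_j(s)=\min\big\{r:v(s,r)>\min\{8^j,N/2\}\big\}.
$$
Then $\rho_j\ge1$, $\rho_j$ is nondecreasing in $j$, and $|\rho_j(s)-\rho_j(u)|\le d(s,u)$. Since $\rho_j(s)$ counts the radii with $v(s,r)\le\min\{8^j,N/2\}$, exchanging sums gives
\begin{equation}\label{eq:rho}
\sum_{j=0}^m4^{-j}\av{\rho_j}\le\frac43\Phi.
\end{equation}

We select a set $H_j$ of hubs by the greedy rule of \cite{mettu}. Scan the nodes by nondecreasing $\rho_j$, and accept $s$ unless a previously accepted node lies in $B(s,2\rho_j(s))$. Let $\pi_j(s)$ be such a node if $s$ is rejected, and $s$ itself otherwise. Distinct hubs $h,h'$ satisfy $d(h,h')>2\max\{\rho_j(h),\rho_j(h')\}$, so the balls $B(h,\rho_j(h))$ are disjoint. In particular $H_m$ consists of a single node $o$.

For $h\in H_j$ and $u\in B(h,\rho_j(h))$ we have $\rho_j(h)\le2\rho_j(u)$. If $\pi_j(u)=h$, this follows from the scanning order. Otherwise it follows from
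$$
2\rho_j(h)<d(h,\pi_j(u))\le\rho_j(h)+2\rho_j(u).
$$
Consequently, for $j<m$, we have $\rho_{j+1}(h)\le\rho_{j+1}(u)+\rho_j(h)\le3\rho_{j+1}(u)$. We average this over the ball, which has more than $8^j$ nodes, and sum over $h$. With $H_{-1}=V$, we get
\begin{equation}\label{eq:hubs}
\sum_{h\in H_{j-1}}\rho_j(h)\le24\cdot8^{-j}N\av{\rho_j},\qquad0\le j\le m,
\end{equation}
the case $j=0$ being trivial.

Join each $h\in H_{j-1}$ to $\pi_j(h)$ by a shortest path, possibly reduced to one node, and call it a path of level $j$. It has at most $3\rho_j(h)$ nodes. Every node lies on a path of level $0$. Let $\tau=b/(96\Phi)$, and set $p_i=\tau2^j$, where $j$ is the highest level of a path through $i$. By \eqref{eq:rho} and \eqref{eq:hubs},
$$
\av p\le72\tau\sum_j4^{-j}\av{\rho_j}\le96\tau\Phi=b.
$$
Moreover, $p_i\le\tau(4N)^{1/3}<1$ by the assumption on $b$.

Given a node $s$, let $s_{-1}=s$, $s_j=\pi_j(s_{j-1})$ and $\ell_j=d(s_{j-1},s_j)$. Then $s_m=o$ and
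$$
\ell_j\le2\rho_j(s_{j-1})\le2\rho_j(s)+2\sum_{l<j}\ell_l.
$$
Thus $S=\sum_j4^{-j}\ell_j$ satisfies $S\le2\sum_j4^{-j}\rho_j(s)+\frac23S$. Edges on paths of level $j$ have conductance at least $\tau^24^j$. The triangle inequality for resistances therefore gives
$$
R_p(s,o)\le\tau^{-2}S\le6\tau^{-2}\sum_j4^{-j}\rho_j(s).
$$
Finally, by the same inequality and \eqref{eq:rho},
$$
R(p)\le\av{R_p(\cdot,o)}\le8\tau^{-2}\Phi=8\cdot96^2\,\Phi^3/b^2.
$$
The construction uses only distances and sorting, so it takes polynomial time.
\end{proof}

\section{The exact optimum on the torus}

In this section $\bar G$ is the $n\times n$ grid with periodic boundary, with $n\ge3$ and $N=n^2$. We recall the classical estimate $\Rave=\frac1{4\pi}\log N+O(1)$. By Proposition~\ref{prop:red}, for fixed $b$,
$$
J(\one)\sim\frac{\sigma^2}{8\pi\epsilon}\log N,\qquad J(b\one)\sim\frac{J(\one)}{b^2}.
$$
We shall prove that the optimal profile replaces $1/b^2$ by $(2-b)/b$.

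\subsection{Flows in Fourier variables}

We denote by $(y,\mu)$ the edge from $y$ to $y+e_\mu$, for $\mu\in\{1,2\}$. A flow is a complex function $f$ on these edges. Its divergence at $y$ is $\sum_\mu[f(y,\mu)-f(y-e_\mu,\mu)]$. We use the norms
$$
\Vert f\Vert^2=\frac1N\sum_e|f(e)|^2,\qquad
\Vert f\Vert_p^2=\frac1N\sum_{e=ij}\frac{|f(e)|^2}{p_ip_j},
$$
and write $(\cdot,\cdot)$ for the inner product of the first. Let $\mathcal C$ be the space of divergence-free flows and $\Pi$ the orthogonal projection onto it.

For $\xi\in\frac{2\pi}n\mathbb Z^2$ and $z\in\mathbb C^2$, define
$$
w(\xi)=\big(2\sin\tfrac{\xi_1}2,\,2\sin\tfrac{\xi_2}2\big)^T,\qquad
M_\xi=\mathrm{diag}\big(\cos\tfrac{\xi_1}2,\cos\tfrac{\xi_2}2\big),\qquad
[z]_\xi(y,\mu)=z_\mu e^{\ii\xi\cdot y+\ii\xi_\mu/2}.
$$
The flow $[z]_\xi$ has norm $|z|$ and divergence $\ii\,w(\xi)^Tz\,e^{\ii\xi\cdot y}$. Frequencies that differ modulo $2\pi$ give orthogonal flows. Hence $\Pi[z]_\xi=[\Pi_\xi z]_\xi$, where $\Pi_\xi$ is the projection of $\mathbb C^2$ onto $w(\xi)^\perp$.

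Sums over $\xi$ will run over the nonzero frequencies in $(-\pi,\pi]^2$. For these, $|w(\xi)|\le|\xi|\le\frac\pi2|w(\xi)|$. Counting lattice points then gives, for every $t>0$,
\begin{equation}\label{eq:lattice}
\frac1N\sum_{|w(\xi)|\ge t}|w(\xi)|^{-4}\le\frac C{t^2},\qquad
\frac1N\sum_{|w(\xi)|<t}|w(\xi)|^{-1}\le Ct.
\end{equation}

Let $z(\xi)=w(\xi)/|w(\xi)|^2$ and $g_\xi=[z(\xi)]_\xi$. This flow is orthogonal to $\mathcal C$ and has divergence $\ii e^{\ii\xi\cdot y}$. We compute $\tr L_p^+$ in the Fourier basis and apply Thomson's principle to each term:
\begin{equation}\label{eq:thomson}
R(p)=\frac1N\sum_\xi\min_{f\in g_\xi+\mathcal C}\Vert f\Vert_p^2.
\end{equation}
Since $\Rave=N^{-1}\sum_\xi|z(\xi)|^2$, the symmetry between the two coordinates gives
\begin{equation}\label{eq:edge}
\frac1N\sum_\xi|g_\xi(y,\mu)|^2=\frac1N\sum_\xi z_\mu(\xi)^2=\frac{\Rave}2
\quad\text{for every edge }(y,\mu).
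\end{equation}

\subsection{Lower bound}

\begin{lemma}[Projection estimate]\label{lem:gamma}
For a frequency $q\in(-\pi,\pi]^2$, let $\gamma(q)=N^{-1}\sum_\xi|\Pi_{\xi+q}M_qz(\xi)|^2$. Then $\gamma(0)=0$ and
$$
\gamma(q)\le\frac{\Rave}2\Big(1-\frac{w_1(q)^2w_2(q)^2}{16}\Big)+C.
$$
\end{lemma}

\begin{proof}
The addition formula for the sine reads $w(\xi+q)=M_qw(\xi)+M_\xi w(q)$. Since $\Pi_{\xi+q}$ annihilates the left side,
$$
|\Pi_{\xi+q}M_qz(\xi)|\le|w(q)|/|w(\xi)|^2.
$$
This proves $\gamma(0)=0$. For $q\ne0$ it shows, by \eqref{eq:lattice}, that the terms with $|w(\xi)|\ge|w(q)|/2$ contribute at most $C$.

For the remaining terms, $|w(\xi+q)-w(q)|\le\frac\pi2|w(\xi)|<|w(q)|$. The norm of $\Pi_{\xi+q}-\Pi_q$ is the sine of the angle between $w(\xi+q)$ and $w(q)$, so it is at most $\frac\pi2|w(\xi)|/|w(q)|$. By \eqref{eq:lattice}, replacing $\Pi_{\xi+q}$ by $\Pi_q$ changes their contribution by at most $C$.

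None of these remaining $\xi$ has a coordinate equal to $\pi$, because $|w(\xi)|<\sqrt2$. Their set is thus invariant under sign changes and under the exchange of coordinates. It follows that the sum of $N^{-1}z(\xi)z(\xi)^T$ over this set is $\kappa I_2$, with $\kappa\le\Rave/2$ by \eqref{eq:edge}. After the replacement, their contribution is
$$
\kappa\,\tr(M_q\Pi_qM_q)=\kappa\Big(1-\frac{w_1(q)^2w_2(q)^2}{2|w(q)|^2}\Big).
$$
The bound $|w(q)|^2\le8$ concludes the proof.
\end{proof}

\begin{prop}[Bound for every profile]\label{prop:low}
Every profile on the torus, with mean $a=\av p$, satisfies
$$
R(p)\ge\Big(\frac{2-a}a+\frac{\av{p^2(1-p)^2}}{8a^2}\Big)\Rave-\frac Ca.
$$
\end{prop}

\begin{proof}
Put $u_i=1-p_i$ and $r_i=u_i/p_i$, so that $1/(p_ip_j)=1+r_i+r_j+r_ir_j$. For complex numbers $f,g$ we have
\begin{gather*}
r_i|f|^2=r_i|f-p_ig|^2+2u_i\re(\bar gf)-p_iu_i|g|^2,\\
r_j|f|^2+|f-p_ig|^2\ge u_jp_i^2|g|^2,
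\end{gather*}
where the second line follows by minimizing over $f$. We use the first line for $i$ and for $j$, multiply the second by $r_i$, and discard $r_j|f-p_jg|^2$. This gives
\begin{equation}\label{eq:point}
\frac{|f|^2}{p_ip_j}\ge|f|^2+2(u_i+u_j)\re(\bar gf)-(p_iu_i+p_ju_j-p_iu_iu_j)|g|^2.
\end{equation}

We apply \eqref{eq:point} on each edge $e$, with tail $i$, head $j$ and $g=g_\xi(e)/a$. Define the flow $T_\xi(e)=(u_i+u_j)g_\xi(e)/a$. For $f\in g_\xi+\mathcal C$, completing the square in $f-g_\xi$ shows that
$$
\Vert f\Vert^2+2\re(T_\xi,f)\ge\Vert g_\xi\Vert^2+2(T_\xi,g_\xi)-\Vert\Pi T_\xi\Vert^2.
$$
Let $h(y)=u(y+e_1)+u(y+e_2)$. Summing over $\xi$ and using \eqref{eq:thomson} and \eqref{eq:edge}, we obtain
\begin{equation}\label{eq:mid}
R(p)\ge\Big(1+\frac{4(1-a)}a-\frac{2\av{pu}}{a^2}+\frac{\av{puh}}{2a^2}\Big)\Rave-\frac1N\sum_\xi\Vert\Pi T_\xi\Vert^2.
\end{equation}

Write $u(y)=\sum_q\hat u(q)e^{\ii q\cdot y}$. Then $T_\xi=\frac2a\sum_q\hat u(q)[M_qz(\xi)]_{\xi+q}$, so the term subtracted in \eqref{eq:mid} equals $4a^{-2}\sum_q|\hat u(q)|^2\gamma(q)$. Let $\Delta(y)=u(y)-h(y)+u(y+e_1+e_2)$ be the mixed second difference of $u$. Parseval's identity gives
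$$
\sum_{q\ne0}|\hat u(q)|^2=a(1-a)-\av{pu}\le a,\qquad
\sum_q|\hat u(q)|^2w_1(q)^2w_2(q)^2=\av{\Delta^2}.
$$
When we insert Lemma~\ref{lem:gamma} in \eqref{eq:mid}, the terms in $\av{pu}\Rave$ cancel, leaving
$$
R(p)\ge\Big(\frac{2-a}a+\frac{\av{4puh+\Delta^2}}{8a^2}\Big)\Rave-\frac Ca.
$$
It remains to check that $4puh+\Delta^2\ge(pu)^2$ at each node. This is clear if $h\ge pu$. Otherwise $\Delta\ge pu-h>0$, and the left side is at least $(pu+h)^2$.
\end{proof}

\subsection{Optimal profiles}

\begin{theorem}[Optimal index and polarization]\label{thm:torus}
Fix $b\in(0,1]$. On the torus, as $N\to\infty$,
$$
J^*(b)=(1+o(1))\,\frac{2-b}b\,\frac{\sigma^2}{8\pi\epsilon}\log N.
$$
Moreover, every sequence of profiles with $\av p\le b$ and $J(p)/J^*(b)\to1$ satisfies $\av p\to b$ and $\av{p(1-p)}\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:mult} and Proposition~\ref{prop:low}, every profile satisfies
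\begin{equation}\label{eq:stab}
\frac{2\epsilon J(p)}{\sigma^2\Rave}\ge\frac{2-\av p}{\av p}\Big(1-\frac C{\Rave}\Big)+\frac18\av{p(1-p)}^2.
\end{equation}
The function $(2-a)/a$ is strictly decreasing and $\Rave\to\infty$. Hence \eqref{eq:stab} gives the lower bound on $J^*(b)$. It also gives the last assertion once the matching upper bound is proved.

For the upper bound we keep active a set of wide horizontal bands and a set of evenly spread columns. Fix a rational $a\in(0,b)$ and a positive integer $m$ such that $ma/(2-a)$ is an integer. With coordinates $t\in\{0,\dots,n-1\}$, define
\begin{align*}
\alpha_1&=\lceil an/2\rceil/n,&Y_1&=\{t:\lfloor\alpha_1(t+1)\rfloor>\lfloor\alpha_1t\rfloor\},\\
\alpha_2&=|Y_2|/n,&Y_2&=\{t:(t\bmod m)<ma/(2-a)\}.
\end{align*}
Then $|Y_1|=\alpha_1n$, $\alpha_1\to a/2$ and $\alpha_2=a/(2-a)+O(1/n)$. Here and in the rest of the proof, implied constants may depend on $a,b,m,k$, but not on $n$ or $\xi$.

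Set $p(y)=1$ if $y_1\in Y_1$ or $y_2\in Y_2$, and $p(y)=(b-a)/2$ otherwise. The fraction of nodes with $p=1$ is $\alpha_2+(1-\alpha_2)\alpha_1\to a$, so $\av p\le b$ for large $n$.

We first build two flows of unit mean that use only these nodes. For a function $\psi$ on the torus, define $\curl\psi\in\mathcal C$ by
$$
\curl\psi(y,1)=\psi(y)-\psi(y-e_2),\qquad\curl\psi(y,2)=\psi(y-e_1)-\psi(y).
$$
Let $U_\mu(t)=\sum_{l=0}^t(\one_{Y_\mu}(l)/\alpha_\mu-1)$. We have $U_\mu(n-1)=0$, $|U_1|\le2/a$ and $U_2=O(1)$. Let $\theta(t)=0$ if both $t$ and $t+1$ (modulo $n$) belong to $Y_2$, and $\theta(t)=1$ otherwise. Put
$$
\psi_1(y)=U_2(y_2),\qquad\psi_2(y)=-U_1(y_1)\theta(y_2),\qquad
f_\nu(y,\mu)=\delta_{\mu\nu}+\curl\psi_\nu(y,\mu).
$$
Explicitly,
\begin{align*}
f_1(y,1)&=\one_{Y_2}(y_2)/\alpha_2,&f_1(y,2)&=0,\\
f_2(y,1)&=U_1(y_1)\big(\theta(y_2-1)-\theta(y_2)\big),&
f_2(y,2)&=1-\theta(y_2)+\theta(y_2)\one_{Y_1}(y_1)/\alpha_1.
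\end{align*}
Both flows vanish on every edge that has an end with $p<1$. Thus $\Vert f_1\Vert_p^2=1/\alpha_2\to(2-a)/a$. The mean of $\theta$ tends to $1-\frac a{2-a}+\frac1m$, and $\theta$ changes value on at most a fraction $2/m+o(1)$ of the rows. Therefore
$$
\limsup_n\Vert f_2\Vert_p^2\le\frac a{2-a}+\Big(1-\frac a{2-a}\Big)\frac2a+\frac2{am}+\frac8{a^2m}
\le\frac{2-a}a+\frac{10}{a^2m}.
$$

For each $\xi$, with $z=z(\xi)$, we now use in \eqref{eq:thomson} the flow
$$
f=g_\xi+\curl\big(e^{\ii\xi\cdot y}(z_1\psi_1+z_2\psi_2)\big).
$$
The functions $\psi_\nu$ are bounded and $|\xi||z|\le\pi/2$. Hence, uniformly over edges,
$$
f(y,\mu)=e^{\ii\xi\cdot y}\big(z_1f_1(y,\mu)+z_2f_2(y,\mu)\big)+O(1).
$$
By sign changes, the terms of $\sum_\xi z_1z_2$ cancel except possibly at $\xi=(\pi,\pi)$. Since $p$ is bounded away from zero, \eqref{eq:edge} and Minkowski's inequality give
$$
R(p)^{1/2}\le\Big(\frac{\Rave}2\big(\Vert f_1\Vert_p^2+\Vert f_2\Vert_p^2\big)\Big)^{1/2}+O(1).
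$$
Applying \eqref{eq:add} with $\eta\ge(b-a)/2$, we conclude that
$$
\limsup_n\frac{2\epsilon J^*(b)}{\sigma^2\Rave}\le\frac{2-a}a+\frac5{a^2m}.
$$
We let $m\to\infty$ and then $a\to b$.
\end{proof}

\begin{remark}[Price of independence]
Suppose that the agents could correlate their activations within each round, keeping the rounds i.i.d. and the budget $b$. The mean conductance in each direction would still be at most $b$. For a unit Fourier vector $\phi$ of frequency $\xi\ne0$, we would have $\phi^*\E[L]^+\phi\ge1/(\phi^*\E[L]\phi)\ge1/(b|w(\xi)|^2)$. The average resistance would thus be at least $\Rave/b$, a value attained when all agents follow one common coin. The proof of Proposition~\ref{prop:red} applies, with $\eta^2$ replaced by the smallest conductance. Hence, asymptotically, the lack of coordination costs exactly the factor $2-b<2$, whereas under equal sharing it costs $1/b$.
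\end{remark}

For budgets that depend on $N$, we can still determine the order of the optimum.

\begin{prop}[All budgets]\label{prop:all}
On the torus, uniformly in $n\ge3$ and $b\in(0,1]$, and with constants that depend only on $k$,
$$
J^*(b)=\Theta\Big(\sigma^2\Big(\frac{\log N}b+\frac1{b^2}\Big)\Big).
$$
\end{prop}

\begin{proof}
By \eqref{eq:mult} it suffices to estimate $R^*(b)$. Inequality \eqref{eq:vlow} gives $R^*(b)\ge c/b^2$. Proposition~\ref{prop:low} gives $R^*(b)\ge c(\log N)/b$ for $N$ above an absolute constant, and for smaller $N$ this follows from the first bound.

On the torus $1\le\Phi\le C$, so Theorem~\ref{thm:volume} gives the upper bound if $b\le60N^{-1/3}$. Otherwise choose $m$ with $8/b\le2^m<16/b$, so that $2^m<n/3$. Define the level of a node as the largest $j\le m$ such that $2^j$ divides one of its coordinates. Set $p=1$ on level $m$ and $p=2^{3j/4}b/64<1$ on level $j<m$. At most a fraction $4\cdot2^{-j}$ of the nodes has level $j$, so
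$$
\av p\le\frac b2+\frac b{16}\sum_{j\ge0}2^{-j/4}<b.
$$

From a node of level $j<m$, a higher level is reached in fewer than $2^{j+1}$ steps through nodes of level at least $j$. The resistance to some node of level $m$ is therefore at most $Cb^{-2}\sum_j2^{-j/2}\le C/b^2$. The nodes of level $m$ span a smaller torus in which each edge is replaced by a path of at most $2^m$ unit resistors. In a torus, by transitivity, every effective resistance is at most four times the average $\Rave$ of that torus. Resistances between nodes of level $m$ are thus at most $C2^m\log N\le C(\log N)/b$, and the triangle inequality concludes the proof.
\end{proof}

\section{Examples: when unequal sharing helps}

In this section $k$ and $\sigma^2$ are fixed.

\paragraph{Complete graphs, 3-D grids and paths}
By \eqref{eq:mult} and \eqref{eq:vlow}, for every budget,
$$
J(b\one)/J^*(b)=O(d_{\max}\Rave/\Phi^3).
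$$
Complete graphs and 3-D grids have $d_{\max}\Rave=O(1)$. On paths, $\Rave$ and $\Phi^3$ are both of order $N$. In these cases equal sharing is optimal up to a constant.

\paragraph{The 2-D torus}
Asymptotically, the index is $4J(\one)$ under equal sharing and $3J(\one)$ at the optimum when $b=1/2$. For $b=1/10$ the two factors are $100$ and $19$. When $b\le1/\log N$, Proposition~\ref{prop:all} shows that the optimized torus has index $\Theta(b^{-2})$, the same order as the complete graph. The logarithmic penalty of dimension two \cite{bamieh} then disappears.

\paragraph{Graphs of dimension $D$}
Consider graphs of bounded degree with $v(s,r)=\Theta((r+1)^D)$, uniformly over nodes and over radii up to the diameter. For $b\le N^{-1/3}$, Theorem~\ref{thm:volume} gives
$$
b^2J^*(b)=
\begin{cases}
\Theta(N^{3/D-2}),&D<3/2,\\
\Theta(\log^3N),&D=3/2,\\
\Theta(1),&D>3/2.
\end{cases}
$$
By contrast, $D$ does not determine the order of $\Rave$ \cite{fractal}. The Sierpi\'nski gasket has $D=\log3/\log2\approx1.585$ and $\Rave=\Theta(N^{\log(5/3)/\log3})$, so optimization reduces $b^2J$ from about $N^{0.465}$ to a constant. The Vicsek tree, with $D=\log5/\log3\approx1.465$ and $\Rave=\Theta(N^{1/D})$, lies just below the threshold. There $b^2J$ falls from about $N^{0.683}$ to about $N^{0.048}$.

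\paragraph{Range of the budget}
Join two $n\times n$ tori by a path of $\lfloor n^{4/3}\rfloor$ edges. The inner sum in $\Phi$ is $O(1)$ for a node of a torus and $O(n^{4/9})$ for a node of the path, so $\Phi=\Theta(1)$. However, every profile has $R(p)\ge\Rave\ge cN^{2/3}$ because of the path. The upper bound of Theorem~\ref{thm:volume} therefore fails on these graphs when $bN^{1/3}\to\infty$. Its restriction on $b$ is sharp up to a constant.

\section{Conclusions}

We have studied how a budget of activity should be shared in noisy consensus with RIDL updates. On large tori with a fixed budget, the optimum is given by the Hashin--Shtrikman constant and can be approached only by polarized profiles. On graphs of bounded degree at low activity, it is determined up to constants by the volumes of balls.

Two cases remain open. For unbounded degrees, the bounds of Theorem~\ref{thm:volume} differ by a factor of order $d_{\max}$. For larger budgets on general graphs we have proved only the lower bound. Proposition~\ref{prop:all} suggests that, for bounded degrees, the missing term is the optimal index under coordinated activation.

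\end{document}
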